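# Linear and Neural Dueling Bandits with Pair-Dependent Delays: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling bandits learn from pairwise comparisons, and some comparisons come back far more slowly than others. Wang et al. (2026) describe delayed feedback by one waiting window $M$ and one arrival probability $\rho$, and state $\sqrt T$-type regret bounds for linear and neural utilities. We determine how far such guarantees extend when every pair of arms has its own delay distribution. Give each pair a length equal to the inverse square root of its arrival probability. We prove a lower bound in terms of packings of the resulting shortest-path metric. We match it up to logarithmic factors **for every family of delay distributions**, both for linear utilities on a fixed arm set and for shallow ReLU networks with adversarial contexts. A single unanswered pair forces regret $T^{2/3}$. On a fixed arm set, a single pair with delay $M$ costs only $M^{2/3}$. The same delays can leave linear utilities at $\sqrt T$ and push a two-neuron network to $T^{2/3}$. Finally, with $K$ fixed arms, the worst-case price of not knowing the delay distributions is a factor $\tilde\Theta(K^{2/3})$.

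## 1 Introduction

In a dueling bandit, a learner repeatedly proposes two alternatives and is told which one is preferred (Yue et al., 2012). Contextual versions, with linear or neural utilities, model recommendation and the selection of prompts for language models (Saha, 2021; Bengs et al., 2022; Verma et al., 2025). Human judgments take time, so Wang et al. (2026) let each answer arrive within a window of $M$ rounds with a known probability $\rho$. They state a regret bound of order $Md\sqrt T/\rho$ in dimension $d$, and a similar bound for wide networks.

A single number $\rho$ treats all comparisons alike. Yet comparing answers in two languages needs an annotator who reads both, and comparing two slow prompts needs both generations to finish. Unequal arrival probabilities are also the usual reason for using inverse probability weights, the main tool of Wang et al. The obvious extension of their bound replaces $\rho$ by its smallest value over pairs. The best bounds for arm-dependent delays with numerical rewards are likewise governed by the slowest arm (Schlisselberg et al., 2026).

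For comparisons, the slowest pair is the wrong quantity. Utility differences add along paths, so a slow comparison can be replaced by a chain of fast ones. The chain may pass through bad arms, and then it incurs regret. The learner must weigh waiting against such detours, at every accuracy and for many candidate arms at once.

We resolve this trade-off with one explicit formula, Eq. (1). Our lower bound hides a cone-shaped perturbation of the utilities around one point of a metric packing. Our algorithms show that packings are the only obstruction, up to logarithmic factors. This gives the minimax regret for fixed linear features (Theorem 4.1) and for shallow ReLU networks (Theorem 4.3). For changing linear features it gives the regret up to a further factor $d^{3/2}$ (Theorem 4.2). We also determine what the assumption of known arrival probabilities is worth (Theorem 4.4).

## 2 Problem Setting

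We write $[K]=\{1,\dots,K\}$ and $\iota=\log(2KT)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. For a function $g$ on a set $A$, let $\operatorname{osc}_A(g)=\max_A g-\min_A g$.

There are $K\ge2$ arms and $T$ rounds. In round $t$ the environment shows features $x_{t,1},\dots,x_{t,K}$, which may depend on the past. Arm $i$ has utility $u_t(i)=f(x_{t,i})\in[-1,1]$ for an unknown $f$. The learner selects arms $i_t,j_t$. They may coincide, in which case we speak of a *self-duel*.

**Modeling Preference Feedback.** The outcome $y_t$ is Bernoulli with mean $\mu(u_t(i_t)-u_t(j_t))$, where $\mu(z)=1/(1+e^{-z})$.

**Performance Metric.** The regret is
$$R_T=\sum_{t=1}^T\big(2\max_i u_t(i)-u_t(i_t)-u_t(j_t)\big).$$
The *gap* of arm $v$ is $\max_i u_t(i)-u_t(v)$. A round costs at most $4$.

**Assumption 2.1 (Pair-dependent delays).** Each unordered pair $\{i,j\}$ has a distribution $F_{ij}$ on $\{1,2,\dots,\infty\}$. Given the past and the chosen pair, the delay $D_t$ has distribution $F_{i_tj_t}$ and is independent of $y_t$. If $D_t\le M$, the learner receives $(t,y_t)$ at the start of round $t+D_t$. Otherwise the answer is lost.

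Equal $F_{ij}$ give the delay model of Wang et al. As they assume $\rho$ known, we assume the $F_{ij}$ known, except in Theorem 4.4.

**The Delay Metric.** For an integer window $n\ge1$, call a duel *timely* if its delay is at most $\min(n,M)$. Let $\rho_{ij}(n)$ be the probability of this event. Give the edge $e=\{i,j\}$ the length
$$\lambda_e=\rho_{ij}(n)^{-1/2}\in[1,\infty],$$
and let $\operatorname{dist}_n$ be the shortest-path distance on $[K]$. For a set $I$ of at least two arms, put
$$\rho_I(n)=\max_{i\ne j\in I}\rho_{ij}(n),\qquad \sigma_I(n)=\min_{i\ne j\in I}\operatorname{dist}_n(i,j).$$
For integers $n\le\tau$, define
$$\psi(I,n,\tau)=\min\left\{n,\ \sqrt{\frac{|I|\,\tau}{\rho_I(n)}},\ \big(|I|\,\sigma_I(n)^2\,n\tau\big)^{1/3}\right\}.\tag{1}$$
The three terms are the costs of not learning, of comparing the arms of $I$ directly, and of comparing them through other arms. Our two rates are
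$$\Psi_d(T)=\max_{n\le T}\ \max_{2\le|I|\le d}\psi(I,n,n),\qquad \Phi(\tau)=\max_{n\le\tau}\ \max_{|I|\ge2}\psi(I,n,\tau).$$
Both are at least $1$.

### 2.1 Linear Dueling Bandits with Pair-Dependent Delays

Here $f(x)=\langle\theta,x\rangle$, with $\theta$ and all features in the unit ball of $\mathbb R^d$, $d\ge2$. For given delay distributions, let $\mathfrak R^{\rm lin}$ be the minimax expected regret, with the worst case taken over $\theta$ and the features. Let $\mathfrak R^{\rm fix}$ be the same quantity when the features do not change with $t$.

### 2.2 Neural Dueling Bandits with Pair-Dependent Delays

Here $f(x)=\sum_{s=1}^m a_s\operatorname{ReLU}(\langle w_s,x\rangle)$ with $2\le m\le T$. The features lie in the unit ball of $\mathbb R^4$, and all weights have absolute value at most $2(KT)^2$. Let $\mathfrak R^{\rm net}$ be the minimax expected regret. Unlike Wang et al., we measure a network by its width and use no tangent-kernel approximation. Our upper bound covers any architecture through its covering number.

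## 3 Algorithms

The algorithms share two operations. The first is elimination from an active set $A$:
$$\operatorname{Elim}(A,\hat u,\epsilon)=\{i\in A:\ \hat u(i)\ge\max_A\hat u-\epsilon\}.$$

The second is comparison along a path. A *link* $P$ is a simple path between two active arms. A *direct* link is the single edge joining them. A *routed* link is a shortest path, which may visit discarded arms. We write $\lambda(P)=\sum_{e\in P}\lambda_e$, and $\nabla_Pg$ for the value of $g$ at the start of $P$ minus its value at the end. Lemma A.2 builds a *design*: a list of links of small total squared length that determines every utility difference in $A$.

Throughout, $J=\lceil\log_{4/3}K\rceil$, $\epsilon_l=2^{-l}$, and $C_1$ is a large absolute constant.

### 3.1 Routed Elimination for Linear Utilities

**Algorithm 1** (fixed features). Set $B=\Psi_d(T)$ and $A=[K]$. In phase $l=0,1,\dots$, let $\epsilon=\epsilon_l$, $n=\lceil2B/\epsilon\rceil$ and $\gamma=C_1J\iota/\epsilon^2$.

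1. If $n>T$, self-duel an arm of $A$ until the end.
2. Build a design for $A$ with window $n$. For each link $P$ and edge $e\in P$, put $N_{P,e}=\lceil\gamma\lambda(P)/\lambda_e\rceil$ and duel $e$ exactly $\lceil2N_{P,e}\lambda_e^2\rceil$ times.
3. Self-duel an arm of $A$ for $n$ rounds.
4. Estimate the difference across $e$ from the first $N_{P,e}$ timely duels made for $(P,e)$, using Lemma A.4. Use $0$ if there are too few. Add the estimates along each link.
5. Fix $o\in A$. Use the coefficients of the design to form estimates $\hat u(i)$ of $u(i)-u(o)$. Replace $A$ by $\operatorname{Elim}(A,\hat u,\epsilon)$.

Appendix B.3 gives a variant for changing features.

### 3.2 Multiple Waiting Windows for Neural Utilities

To *sample a link $P$ at rate $\eta$* is to duel each $e\in P$ with probability $\eta\lambda(P)\lambda_e$. These choices are mutually exclusive and have total probability $\eta\lambda(P)^2$.

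**Algorithm 2.** The inputs are a finite class $\mathcal F$ of $[-1,1]$-valued functions and an integer $\tau\le T$. Set $B=\Phi(\tau)$ and $n_l=\lceil2B/\epsilon_l\rceil$. Let $L\ge0$ be the first level with $n_L>\tau$.

**Estimating the Utility.** Each level $l<L$ cuts time into blocks of $n_l$ rounds. In block $q$ it uses a distribution $\pi_{l,q}$ on $\mathcal F$ proportional to the square root of a likelihood. This likelihood includes the duels played for level $l$ in blocks $q-2,q-4,\dots$ that were timely for window $n_l$. All of their answers have already arrived.

**Arm Recommendation Strategy.** In round $t$, set $A_{t,0}=[K]$. For $l=0,\dots,L-1$, independently draw $f_{t,l}$ from the current distribution of level $l$, and set
$$A_{t,l+1}=\operatorname{Elim}\big(A_{t,l},f_{t,l}(x_{t,\cdot}),\epsilon_l\big).$$
Then choose one duel at random. For each $l<L$, every link of a design for $A_{t,l}$ with window $n_l$ is sampled, for level $l$, at rate
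$$\eta_l=\frac1{8JB\epsilon_l}.$$
With the remaining probability, self-duel an arm of $A_{t,L}$.

### 3.3 Unknown Delay Distributions

**Algorithm 3** (fixed utilities). Start with $A=[K]$. In phase $l$, let $\epsilon=\epsilon_l$ and $\gamma=C_1\iota/\epsilon^2$, and fix $o\in A$.

1. If $|A|=1$, self-duel $o$ until the end.
2. In each round, with probability $\epsilon/2$ duel a uniformly random pair of distinct arms of $[K]$. Otherwise duel $o$ against a uniformly random arm of $A$.
3. Let $N_e$ count the answers received for this phase's duels on $e$. Stop when every $v\in A$ has a simple path to $o$ with $\sum_e1/N_e\le1/\gamma$. Choose these paths using only the counts.
4. Add the edge estimates of Lemma A.4 along these paths to obtain $\hat u$. Replace $A$ by $\operatorname{Elim}(A,\hat u,\epsilon)$.

## 4 Theoretical Analysis

Theorems 4.1–4.3 hold for all $K,T,M$ and all delay distributions.

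### 4.1 Regret Analysis for the Linear Setting

**Theorem 4.1.**
$$\tfrac1{32}\,\Psi_d(T)\ \le\ \mathfrak R^{\rm fix}\ \le\ C\iota^4\,\Psi_d(T).$$

The definition gives
$$\Psi_d(T)\le\min_n\Big\{n+\sqrt{dT/\min_{i\ne j}\rho_{ij}(n)}\Big\}.\tag{2}$$
The right side is the dueling form of the quantile bound of Schlisselberg et al. (2026). Section 5 shows that it can be loose by a power of $T$, and can even be infinite when the minimax regret is sublinear.

For the lower bound, we make the arms of $I$ nearly tied and all other arms bad. We then raise one arm of $I$, together with a cone around it in the delay metric. The cones are disjoint and have small slope, so every duel says little about which one was raised.

For the upper bound, a small value of $\Psi_d$ means that every set of arms contains a cheap link, and larger sets contain cheaper ones. Repeated matching then connects all active arms in $O(\log K)$ stages.

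**Theorem 4.2.**
$$\tfrac1{32}\,\Psi_d(T)\ \le\ \mathfrak R^{\rm lin}\ \le\ C\iota^3d^{3/2}\,\Psi_2(\lceil T/d\rceil).$$

Since $\Psi_2(\lceil T/d\rceil)\le\Psi_d(T)$, changing features alter the rate by at most $\tilde O(d^{3/2})$. We do not determine the sharp power of $d$ in this case.

### 4.2 Regret Analysis for the Neural Setting

**Theorem 4.3.** With $\tau=\lfloor T/m\rfloor$,
$$\tfrac1{64}\,m\,\Phi(\tau)\ \le\ \mathfrak R^{\rm net}\ \le\ C\iota^4\,m\,\Phi(\tau).$$
More generally, suppose a utility class has a $T^{-2}$-cover in supremum norm of size at most $e^h$. Then for every $\tau\in[T]$, Algorithm 2 run on the cover achieves $\mathbb ER_T\le C\iota^3(h+T/\tau)\Phi(\tau)$.

The linear rate uses $\psi(I,n,n)$, whereas the neural rate uses $\psi(I,n,\tau)$. A linear learner can recognize the few contexts that need exploration. A single neuron can hide the cone in any one of about $\tau/n$ blocks of contexts. The learner must spread its exploration over all of them, and benefits only from answers that arrive before the block ends.

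### 4.3 The Price of Unknown Delay Distributions

**Theorem 4.4.**

(i) Algorithm 3 does not use the delay distributions, and for all fixed utilities it satisfies
$$\mathbb ER_T\le C\iota^2K^{2/3}\,\Psi_2(T).$$

(ii) Let $K\ge4$ be even and $T=K^3/8$. For every learner that is not told the delay distributions, there are delay distributions and a linear instance with fixed features on which
$$\mathbb ER_T\ge\tfrac14K^{2/3}\,\Psi_K(T).$$

We always have $\Psi_2\le\Psi_d\le\Psi_K$. Hence, in every dimension $d\ge2$, the worst-case ratio between the regret without and with this knowledge is $\tilde\Theta(K^{2/3})$.

## 5 Examples

Each example follows by evaluating (1). We assume $d\le K\le T$.

**One slow pair.** Let $K\ge3$. Every pair answers in the next round, except $\{1,2\}$, which takes exactly $M\le T$ rounds. Every $I\ne\{1,2\}$ has $\rho_I=1$. For $n<M$, the set $\{1,2\}$ has $\rho_I=0$ and $\sigma_I=2$. Therefore
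$$\Psi_d(T)\asymp\sqrt{dT}+M^{2/3},$$
whereas (2) charges $M$. If the slow pair never answers, the rate is $\sqrt{dT}+T^{2/3}$. One missing pair out of $\binom K2$ already rules out $\sqrt T$ regret.

**Prompts that time out.** Suppose arm $i$ produces its response in time with probability $r_i$, independently. A duel is answered in the next round if both responses exist, so $\rho_{ij}=r_ir_j$. Let $K\ge3$, $r_1=1$, and $r_i=r$ otherwise. The slow arms have $\rho_I=r^2$ and $\sigma_I\asymp r^{-1/2}$, and they determine the rate:
$$\Psi_K(T)\asymp\min\big\{T,\ (K/r)^{1/3}T^{2/3},\ \sqrt{KT}/r\big\}.$$
Comparing through the fast arm is thus rate-optimal for $K/r\le T\le K/r^4$.

**Comparison graphs.** Suppose the edges of a connected graph answer in the next round and other pairs never do. Let $N_s$ be the largest number of vertices at pairwise distance at least $s$. Put $\Gamma=\max_{2\le s\le\operatorname{diam}}s^2N_s$, with $\Gamma=0$ for the complete graph. Treating independent and non-independent sets $I$ separately gives
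$$\Psi_K(T)\asymp\min\big\{T,\ \sqrt{KT}+\Gamma^{1/3}T^{2/3}\big\}.$$
We have $\Gamma\asymp K^2$ for a path, and $\Gamma\asymp K$ for a star or a square grid.

**A common delay distribution.** Now $\sigma_I(n)^2=1/\rho(n)$, and the third term of (1) is redundant. With $\rho=\rho(M)$ we get
$$\Psi_d(T)\le\min\{T,\ M+\sqrt{dT/\rho}\}.$$
This is sharp when every answer that arrives takes exactly $M$ rounds. For changing features, Theorem 4.2 gives $\tilde O(d\sqrt{T/\rho}+d^{3/2}M)$. So the factor $M/\rho$ that multiplies $\sqrt T$ in Wang et al. can be reduced to $\rho^{-1/2}$, and no further.

For networks,
$$m\,\Phi(\lfloor T/m\rfloor)\asymp\min\Big\{T,\ \min_n\big[mn+\sqrt{mKT/\rho(n)}\,\big]\Big\}.$$
One well-chosen window therefore describes the neural rate. It does not describe the linear rate. Take geometric delays of mean $T$, let $M\ge T$, and hold $K,d,m$ constant. Then $\rho(n)\asymp n/T$ for $n\le T$. The regret is $\tilde\Theta(\sqrt T)$ for linear utilities, even with changing features, but $\tilde\Theta(T^{2/3})$ for networks. With immediate feedback both are $\tilde\Theta(\sqrt T)$.

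## 6 Related Work

### 6.1 Dueling Bandits and Comparison Graphs

The closest predecessor is Di Castro, Gentile and Mannor (2011). They find a near-best vertex from noisy differences along the edges of a graph, by summing along shortest paths and repeatedly halving the candidates. We use both ideas. Their sample bound scales with $K\cdot\operatorname{diam}$, which is $K^{3/2}$ on a square grid, where $\Gamma\asymp K$. They leave regret and unequal comparison costs open.

Kirschner, Lattimore and Krause (2023) treat graph-structured duels as linear partial monitoring, a theory that identifies the exponent of $T$ for a fixed game without delay. That costly information leads to $T^{2/3}$ regret is also familiar from feedback graphs (Alon et al., 2015; Esposito et al., 2022). Offline estimation from comparisons is governed by Laplacians and resistances (Shah et al., 2016; Hendrickx et al., 2019). To our knowledge, the packing characterization is new even for graphs without delay.

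### 6.2 Neural Bandits

Verma et al. (2025) analyze neural dueling bandits in the tangent-kernel regime, and Saha and Krishnamurthy (2022) treat general realizable classes. Both assume immediate feedback. Hiding a reward behind a rarely active neuron is a known device (Dong, Yang and Ma, 2021). The nested active sets in Algorithm 2 go back to Auer (2002), and the Hellinger analysis of tempered likelihoods follows Zhang (2006).

### 6.3 Learning with Delayed Feedback

Vernade et al. (2020) study linear bandits with a waiting window and prove a $\sqrt{KT/\rho}$ lower bound. Howson et al. (2023) obtain an additive delay term for generalized linear bandits. Arm-dependent delays are studied by Manegueu et al. (2020), Lancewicki et al. (2021) and Schlisselberg et al. (2026). Algorithm 1 shares the phased-elimination outline of the last paper. Delayed comparisons are studied by Yi, Kang and Li (2024), Oh (2026) and Wang et al. (2026). We know of no earlier minimax characterization for pair-dependent delay distributions.

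## 7 Conclusion

When delays depend on the pair, regret is governed by packings of a shortest-path metric that shrinks as the learner waits. This determines the minimax regret, up to logarithms, for fixed linear features and for shallow ReLU networks. The sharp dependence on $d$ for changing linear features remains open, as do the logarithmic factors. Our results are statistical, and we make no claim about running time.

## Impact Statement

This work is theoretical. It may help in deciding which comparisons to request when annotation is slow or unreliable.

## References

- Alon, Cesa-Bianchi, Dekel, Koren (2015). Online learning with feedback graphs: beyond bandits. COLT.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Bengs, Saha, Hüllermeier (2022). Stochastic contextual dueling bandits under linear stochastic transitivity models. ICML.
- Bhaskara, Mahabadi, Vakilian (2023). Tight bounds for volumetric spanners and applications. NeurIPS.
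- DeGroot (1959). Unbiased sequential estimation for binomial populations. Ann. Math. Statist.
- Di Castro, Gentile, Mannor (2011). Bandits with an edge. arXiv:1109.2296.
- Dong, Yang, Ma (2021). Provable model-based nonlinear bandit and reinforcement learning. NeurIPS.
- Esposito, Fusco, van der Hoeven, Cesa-Bianchi (2022). Learning on the edge: online learning with stochastic feedback graphs. NeurIPS.
- Hazan, Karnin (2016). Volumetric spanners: an efficient exploration basis for learning. JMLR.
- Hendrickx, Olshevsky, Saligrama (2019). Graph resistance and learning from pairwise comparisons. ICML.
- Howson, Pike-Burke, Filippi (2023). Delayed feedback in generalised linear bandits revisited. AISTATS.
- Kirschner, Lattimore, Krause (2023). Linear partial monitoring for sequential decision making. JMLR.
- Lancewicki, Segal, Koren, Mansour (2021). Stochastic multi-armed bandits with unrestricted delay distributions. ICML.
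- Manegueu, Vernade, Carpentier, Valko (2020). Stochastic bandits with arm-dependent delays. ICML.
- Oh (2026). Robust linear dueling bandits with post-serving context under unknown delays and adversarial corruptions. arXiv:2605.01752.
- Saha (2021). Optimal algorithms for stochastic contextual preference bandits. NeurIPS.
- Saha, Krishnamurthy (2022). Efficient and optimal algorithms for contextual dueling bandits under realizability. ALT.
- Schlisselberg, Zhang, Mansour (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Shah, Balakrishnan, Bradley, Parekh, Ramchandran, Wainwright (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. JMLR.
- Verma, Dai, Lin, Jaillet, Low (2025). Neural dueling bandits. ICLR.
- Vernade, Carpentier, Lattimore, Zappella, Ermis, Brueckner (2020). Linear bandits with stochastic delayed feedback. ICML.
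- Wang, Lu, Mao, Kong, Hong, Wang, Dai (2026). Linear and neural dueling bandits with delayed feedback. arXiv:2605.26554.
- Yi, Kang, Li (2024). Biased dueling bandits with stochastic delayed feedback. TMLR.
- Yue, Broder, Kleinberg, Joachims (2012). The K-armed dueling bandits problem. JCSS.
- Zhang (2006). From ε-entropy to KL-entropy. Ann. Statist.

## Appendix A. Overview and Technical Tools

This appendix contains the tools shared by the proofs. Appendix B treats linear utilities, Appendix C networks, and Appendix D unknown delay distributions. Conditioning on "the past" includes the delays and outcomes of all earlier duels, whether delivered or not.

### A.1 Links and Designs

**Lemma A.1 (Cheap link).** If $\psi(I,n,\tau)\le B<n$, then two arms of $I$ are joined either by a direct link with $\lambda(P)^2\le B^2/(|I|\tau)$ or by a routed link with $\lambda(P)^2\le B^3/(|I|n\tau)$.

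*Proof.* The second or the third term of (1) is at most $B$. Rearrange. ∎

**Lemma A.2 (Design).** Suppose $\psi(I,n,\tau)\le B<n$ whenever $2\le|I|\le d$. Let $U$ be a linear space of functions on $[K]$ with $\dim U\le d$, and let $A\subseteq[K]$ be nonempty. There is a list of at most $4K$ links between arms of $A$, with repetitions allowed, such that:

(a) The sum of $\lambda(P)^2$ is at most $2JB^2/\tau$ over the direct links, and at most $2JB^3/(n\tau)$ over the routed links.

(b) For all $i,j\in A$ there are coefficients $c_P$ with $\sum_Pc_P^2\le4J$ and $g(i)-g(j)=\sum_Pc_P\nabla_Pg$ for every $g\in U$.

*Proof.* We first recall a fact about volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023). From finitely many vectors spanning a space of dimension $r$, one can select $2r$, with repetition, so that every vector is a combination of the selected ones with coefficient vector of Euclidean norm at most $1$.

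To see this, work in the span and choose the selection that maximizes $\det V$, where $V=\sum ww^\top$. Adding a vector $v$ multiplies the determinant by $1+v^\top V^{-1}v$. The $2r+1$ leverage scores then sum to $r$. Deleting the vector with the smallest score multiplies the determinant by at least $1/2$. Maximality gives $v^\top V^{-1}v\le1$. Finally, $v=\sum_w(w^\top V^{-1}v)w$, and the squares of these coefficients sum to $v^\top V^{-1}v$.

We now proceed in stages, starting from $S=A$. Suppose $s=|S|\ge2$, and put $k=\min\{d,\lfloor s/2\rfloor+1\}\ge2$. While more than $s/2$ arms of $S$ are unmatched, apply Lemma A.1 to any $k$ unmatched arms and match the two that it returns. This produces between $s/4$ and $s/2$ disjoint pairs, each with a link.

The functionals $\nabla_P$ of these links, restricted to $U$, span a space of dimension $r\le\min\{d,s/2\}\le k$. Add to the list the $2r$ links selected by the fact above. They contribute at most $2B^2/\tau$ to the direct sum and $2B^3/(n\tau)$ to the routed sum. Then delete one arm of each matched pair from $S$.

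Each stage adds at most $s$ links and leaves at most $3s/4$ arms. So one arm remains after at most $J$ stages, the list has at most $4K$ links, and (a) holds.

Every arm is joined to the last survivor by a chain that uses at most one matched pair per stage. Thus $g(i)-g(j)$ is a signed sum of at most two matched differences per stage. The coefficients on the links of each stage have norm at most $2$, which proves (b). ∎

### A.2 Estimation

**Lemma A.3 (Elimination).** If $A$ contains an optimal arm $i^*$ and $\operatorname{osc}_A(\hat u-u)\le\epsilon$, then $\operatorname{Elim}(A,\hat u,\epsilon)$ contains $i^*$ and only arms of gap at most $2\epsilon$.

*Proof.* For $j\in A$ we have $\hat u(i^*)-\hat u(j)\ge u(i^*)-u(j)-\epsilon\ge-\epsilon$, so $i^*$ survives. If $j$ survives, the left side is at most $\epsilon$, so the gap of $j$ is at most $2\epsilon$. ∎

Consequently, if the estimates at all levels before $l$ are accurate in this sense, the active set at level $l$ has gaps at most $4\epsilon_l$. A duel within it costs at most $8\epsilon_l$.

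Biases add up across a design, so we need a nearly unbiased estimate of log-odds. Harmonic numbers provide one, as in inverse binomial sampling (DeGroot, 1959).

**Lemma A.4 (Edge estimate).** Let $|z|\le2$, $W\sim\operatorname{Bin}(N,\mu(z))$ and $H_w=\sum_{k=1}^w1/k$. Let $\hat z$ be $H_W-H_{N-W}$ clipped to $[-3,3]$. Then $|\mathbb E\hat z-z|\le Ce^{-cN}$, and $\hat z-\mathbb E\hat z$ is sub-Gaussian with variance proxy $C/N$.

*Proof.* Put $p=\mu(z)\in[1/9,8/9]$ and $g(w)=H_w-H_{N-w}$. From $H_w=\int_0^1\frac{1-(1-s)^w}{s}\,ds$ we obtain
$$\mathbb EH_W=\int_0^p\frac{1-(1-s)^N}{s}\,ds=\sum_{k=1}^N\frac{1-(1-p)^k}{k}.$$
Hence $\mathbb Eg(W)=\sum_{k\le N}(p^k-(1-p)^k)/k$. This is within $9(8/9)^N$ of $\log\frac p{1-p}=z$.

For $0<w<N$ we have $|g(w)|\le|\log\frac w{N-w}|$, so clipping acts only if $W/N\notin[1/20,19/20]$. By Hoeffding's inequality this has probability at most $2e^{-cN}$. Since $|g|\le1+\log N$, the bias bound follows.

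The clipped values at $w$ and $w+1$ differ only if $g(w+1)>-3$ and $g(w)<3$. The bounds $\log(k+1)\le H_k$, and $H_k\le1+\log k$ for $k\ge1$, then show that $w+1$ and $N-w$ are within a factor $e^4$ of each other. Both are therefore at least $N/56$. The difference is at most $\frac1{w+1}+\frac1{N-w}\le112/N$. The bounded-differences inequality gives the sub-Gaussian claim. ∎

**Lemma A.5 (Information from links).** Suppose a list of links is sampled at rate $\eta$. Let $u,u'\in[-1,1]^K$, with $u$ the true utilities. If one of these duels is played and is timely, let $\xi$ be the square root of the likelihood ratio of its outcome under $u'$ against $u$. Otherwise let $\xi=1$. Then
$$\mathbb E\xi^2=1,\qquad \mathbb E\xi\le1-\frac\eta{200}\sum_P\big(\nabla_P(u'-u)\big)^2.$$

*Proof.* Likelihood ratios have mean one, which gives the first claim. For the second, put $g=u'-u$. The Hellinger affinity of Bernoulli laws with means $p,p'$ is at most $1-(p-p')^2/2$. Also $\mu'\ge1/10$ on $[-2,2]$. A duel on $e$ is timely with probability $\lambda_e^{-2}$, so
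$$1-\mathbb E\xi\ge\frac\eta{200}\sum_P\lambda(P)\sum_{e\in P}\frac{(\nabla_eg)^2}{\lambda_e}\ge\frac\eta{200}\sum_P(\nabla_Pg)^2,$$
where the last step is Cauchy–Schwarz. ∎

**Passing to a cover.** Suppose $f'$ is within $T^{-2}$ of $f$ on every feature that can be shown, and clip $f'$ to $[-1,1]$. The runs under $f$ and $f'$ can be coupled to agree with probability at least $1-1/T$. Their expected regrets then differ by $O(1)$. When an algorithm uses a $T^{-2}$-cover, we may therefore assume that the true function belongs to the cover.

### A.3 The Hard Instances

Fix $I$ with $k=|I|\ge2$, an arm $o\in I$, and integers $n\le\tau$. Write $\psi=\psi(I,n,\tau)$, $\sigma=\sigma_I(n)$ and $\epsilon=\psi/(8n)\le1/8$. Define
$$u^0(v)=\tfrac12\mathbf 1\{v\in I\}+\epsilon\mathbf 1\{v=o\},\qquad \beta_i(v)=\Big(1-\frac{2\operatorname{dist}_n(v,i)}\sigma\Big)_+\quad(i\in I).$$
If $\sigma=\infty$, let $\beta_i$ instead be the indicator of the arms at finite distance from $i$.

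The cones $\beta_i$ have disjoint supports, and $\beta_i(i)=1$. The triangle inequality gives $\rho_{vw}(n)(\beta_i(v)-\beta_i(w))^2\le4/\sigma^2$. At most two cones meet a given pair. Hence, for $v\ne w$,
$$\sum_{i\in I}\rho_{vw}(n)\big(\beta_i(v)-\beta_i(w)\big)^2\le\begin{cases}2\rho_I(n)&\text{if }v,w\in I,\\ 8/\sigma^2&\text{always.}\end{cases}\tag{3}$$

Consider $\tau$ consecutive rounds, and mark $Q=\lfloor\tau/n\rfloor\ge\tau/(2n)$ disjoint blocks of $n$ consecutive rounds among them. There are two kinds of hypothesis.

- Under the *null*, the utilities are always $u^0$.
- Under the *alternative* $(q,i)$, where $q\in[Q]$ and $i\in I\setminus\{o\}$, they are $u^0+2\epsilon\beta_i$ in block $q$ and $u^0$ elsewhere.

**Lemma A.6.** Suppose the features are fixed in advance and are the same under all these hypotheses. Suppose also that any earlier history has the same law under all of them. Then every learner has expected regret at least $\psi/32$ in these $\tau$ rounds under some hypothesis.

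*Proof.* Assume that the null regret is below $\psi/32=\epsilon n/4$. Then some block $q$ has null regret at most $\epsilon n/(4Q)$.

Under the null, every duel other than $(o,o)$ costs at least $\epsilon$, and every duel involving an arm outside $I$ costs at least $1/2$. Let $N_{\rm in}$ be the expected number of duels in block $q$ between distinct arms of $I$. Let $N_{\rm out}$ be the expected number involving an arm outside $I$. Both expectations are under the null, so
$$N_{\rm in}\le\frac{n^2}{2\tau},\qquad N_{\rm out}\le\frac{\epsilon n^2}\tau.$$

Record the learner's random seed and everything before block $q$. For each round of the block, also record the pair, the delay, and the outcome if the duel is timely. Any answer from this block that arrives within the block is timely. Hence each choice in the block is determined by the preceding record.

Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the record under the null and under $(q,i)$. The relative entropy between Bernoulli laws with means $\mu(z)$ and $\mu(z')$ is at most $(z-z')^2/8$. The chain rule and (3) give
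$$\sum_{i\in I\setminus\{o\}}\operatorname{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{\epsilon^2}2\Big(2\rho_I(n)N_{\rm in}+\frac{8N_{\rm out}}{\sigma^2}\Big)\le\frac{\rho_I(n)\psi^2}{128\,\tau}+\frac{\psi^3}{128\,\sigma^2n\tau}\le\frac k{64}.$$
Some $i$ therefore has relative entropy at most $1/32$. By Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_i$ are within $1/8$ in total variation.

Under $\mathbb P_0$, the pair $(o,o)$ is played at least $3n/4$ times in the block in expectation. Under $\mathbb P_i$, it is therefore played at least $5n/8$ times in expectation, and each play costs $2\epsilon$. The regret under $(q,i)$ exceeds $\epsilon n/4$. ∎

## Appendix B. Proofs for the Linear Setting

### B.1 Lower Bounds in Theorems 4.1 and 4.2

Choose $I,n$ attaining $\Psi_d(T)$, and apply Lemma A.6 to the first $\tau=n$ rounds. There is one block. Use the fixed features
$$x_v=\Big(\tfrac43u^0(v),\ \big(\tfrac12\beta_i(v)\big)_{i\in I\setminus\{o\}}\Big)\in\mathbb R^{|I|},$$
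padded with zeros to dimension $d$. Since the cones are disjoint, $\|x_v\|^2\le25/36+1/4<1$.

The parameter $(3/4,0)$ gives the utilities $u^0$, and $(3/4,4\epsilon e_i)$ gives $u^0+2\epsilon\beta_i$. Both have norm below $1$. Later rounds contribute nonnegative regret, so $\mathfrak R^{\rm lin}\ge\mathfrak R^{\rm fix}\ge\Psi_d(T)/32$. ∎

### B.2 Upper Bound in Theorem 4.1

In every phase of Algorithm 1 we have $2B\le\epsilon n\le3B$. There are $O(\iota)$ phases with $n\le T$. In these, Lemma A.2 applies with $\tau=n$ and $U=\{v\mapsto\langle\theta',x_v\rangle:\theta'\in\mathbb R^d\}$.

**Accuracy.** There are at most $4K^2$ pairs $(P,e)$. For each, the number of timely duels is binomial with mean at least $2N_{P,e}\ge2\gamma$. It falls below $N_{P,e}$ with probability at most $e^{-\gamma/4}$.

Condition on the delays, and suppose that no shortfall occurs. The edge estimates are then independent, and
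$$\sum_{e\in P}\frac1{N_{P,e}}\le\sum_{e\in P}\frac{\lambda_e}{\gamma\lambda(P)}=\frac1\gamma.$$
By Lemmas A.2(b) and A.4, each $\hat u(i)$ has variance proxy at most $CJ/\gamma=C\epsilon^2/(C_1\iota)$. Its bias is at most $CK^2\sqrt J\,e^{-c\gamma}$, which is below $\epsilon/4$ for large $C_1$.

For large $C_1$, a union bound shows that all errors in the phase are at most $\epsilon/2$, except with probability $T^{-2}$. Failures contribute $O(1)$ to the expected regret. Outside them, Lemma A.3 applies in every phase.

**Cost.** Since $\gamma\lambda(P)/\lambda_e\ge1$ and $\lambda_e\ge1$, the pair $(P,e)$ uses at most $6\gamma\lambda(P)\lambda_e$ duels. The link $P$ therefore uses at most $6\gamma\lambda(P)^2$.

A direct duel or a waiting round costs at most $8\epsilon$, and a routed duel costs at most $4$. By Lemma A.2(a) and $B/n\le\epsilon/2$, the phase costs at most
$$8\epsilon\cdot6\gamma\,\frac{2JB^2}n+4\cdot6\gamma\,\frac{2JB^3}{n^2}+8\epsilon n\le CJ^2\iota B.$$
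The final phase, with $n>T$, costs at most $8\epsilon T\le24B$. Summing over phases and using $J=O(\iota)$ gives $C\iota^4B$. ∎

### B.3 Upper Bound in Theorem 4.2

Put $\tau=\lceil T/d\rceil$, $B=\Psi_2(\tau)$ and $n_l=\lceil2\sqrt d\,B/\epsilon_l\rceil$. Then $\epsilon_ln_l\le3\sqrt d\,B$. Let $L=O(\iota)$ be the first level with $n_L>\tau$. Let $\Theta$ be a $T^{-2}$-net of the unit ball with $|\Theta|\le(3T^2)^d$. We may assume $\theta\in\Theta$.

Fix a level $l<L$, and write $n=n_l$, $\epsilon=\epsilon_l$ and $\eta=d/(\epsilon^2n)$. Every two-element set $I$ has $\psi(I,n,n)\le B<n$. By Lemma A.1, every pair of arms has a direct link with $\eta\lambda(P)^2\le1$ or a routed link with $\eta\lambda(P)^2\le\epsilon$. Since $\lambda(P)\ge1$, this also shows that $\epsilon^2n\ge1$.

**Algorithm.** In round $t$, start from $A=[K]$ and pass through the levels $l<L$ in order. At level $l$, do the following.

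1. Let $\mathcal S$ be the set of rounds $s\le t-n$ that stopped at level $l$. Put $V=\mathbf I+\sum_{s\in\mathcal S}z_sz_s^\top$. Let $\hat\theta$ maximize over $\Theta$ the likelihood of the timely link duels from $\mathcal S$.
2. If some $i,j\in A$ satisfy $\|x_{t,i}-x_{t,j}\|_{V^{-1}}^2>1/(C_1\iota n)$, stop at this level and set $z_t=x_{t,i}-x_{t,j}$. Sample their link at rate $\eta$. With the remaining probability, self-duel an arm of $A$.
3. Otherwise, replace $A$ by $\operatorname{Elim}(A,\langle\hat\theta,x_{t,\cdot}\rangle,\epsilon)$ and go to the next level.

On reaching level $L$, self-duel an arm of $A$.

**Accuracy.** Fix $l$ and $\theta'\in\Theta$, and let $\xi_s$ be the variable of Lemma A.5 for $\theta'$ in round $s$. By that lemma, the product of
$$\xi_s\exp\big(\eta\langle\theta'-\theta,z_s\rangle^2/200\big)$$
over the rounds that stop at level $l$ is a nonnegative supermartingale. By Ville's inequality and a union bound, all these products stay below $|\Theta|T^2$, except with probability $T^{-2}$.

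For $\theta'=\hat\theta$ we have $\prod_{s\in\mathcal S}\xi_s\ge1$. Hence, for large $C_1$,
$$\|\hat\theta-\theta\|_V^2\le4+\frac{200\log(|\Theta|T^2)}\eta\le C_1\iota\epsilon^2n.$$
By Cauchy–Schwarz, every use of step 3 satisfies the condition of Lemma A.3. Failures contribute $O(1)$ to the expected regret. Until a failure occurs, a round that stops at level $l$ has conditional expected regret at most $8\epsilon+4\epsilon$.

**Number of stops.** Split the stops at level $l$ into consecutive groups of $n$. Let $V_g$ be $\mathbf I$ plus the sum of $z_sz_s^\top$ over the first $g$ groups, with $V_{-1}=V_0=\mathbf I$. At each stop in group $g$ we have $V\succeq V_{g-2}$. So every complete group satisfies
$$\frac{\det V_g}{\det V_{g-2}}\ge1+\sum_{s\in\text{group }g}\|z_s\|^2_{V_{g-2}^{-1}}\ge1+\frac1{C_1\iota}.$$
Since $\log\det V_g\le d\log(1+4T)$, there are $O(d\iota^2)$ groups. Level $l$ therefore costs $O(d\iota^2n\epsilon)=O(d^{3/2}\iota^2B)$.

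The rounds that reach level $L$ cost at most $8\epsilon_LT\le24\sqrt d\,BT/\tau\le24d^{3/2}B$ in total. Summing over levels proves the theorem. ∎

## Appendix C. Proofs for the Neural Setting

### C.1 Lower Bound in Theorem 4.3

Choose $I,n$ attaining $\Phi(\tau)$. Mark $m-1$ consecutive segments of $\tau$ rounds, each divided into blocks as in Section A.3. Number the triples (segment, block, arm of $I\setminus\{o\}$) by distinct integers in $[KT]$.

Consider an arm $v$ in a round $t$. If $t$ lies in a marked block and $\beta_i(v)>0$ for some $i\in I\setminus\{o\}$, let $\nu$ be the number of the corresponding triple and let $\beta=\beta_i(v)$. Otherwise put $\nu=\beta=0$. With $Z=2(KT)^2$, show the feature
$$x_{t,v}=Z^{-1}\big(u^0(v),\ \beta-\nu^2,\ \nu,\ 1\big).$$
It lies in the unit ball.

For each segment $s$, let $\nu_s$ be either $0$ or the number of a triple in that segment. Define
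$$f(x)=Z\operatorname{ReLU}(x_1)+\sum_{s=1}^{m-1}2\epsilon Z\operatorname{ReLU}\big(x_2+2\nu_sx_3-\nu_s^2x_4\big).$$
This network has width $m$ and weights of absolute value at most $Z$.

On $x_{t,v}$, the $s$-th summand equals $2\epsilon(\beta-(\nu-\nu_s)^2)_+$. This is $2\epsilon\beta$ if $\nu=\nu_s$, and $0$ otherwise. Thus $\nu_s$ selects the null or any alternative in segment $s$, and affects no other round. All utilities lie in $[0,3/4]$.

Choose $\nu_1,\nu_2,\dots$ in order, applying Lemma A.6 to each segment. The total expected regret is at least $(m-1)\Phi(\tau)/32\ge m\Phi(\tau)/64$. ∎

### C.2 Upper Bound in Theorem 4.3

Run Algorithm 2 on the clipped cover $\mathcal F$. We may assume $f\in\mathcal F$. At every level, $2B\le\epsilon_ln_l\le3B$, and $L=O(\iota)$. For $l<L$, Lemma A.2 applies with $d=K$ and $U=\mathbb R^K$.

**Sampling probabilities.** By Lemma A.2(a), the probabilities of playing a direct and a routed duel for level $l$ are at most
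$$\frac{B}{4\tau\epsilon_l}\qquad\text{and}\qquad\frac{B^2}{4n_l\tau\epsilon_l}\le\frac B{8\tau},\tag{4}$$
respectively. For $l<L$ we have $B/\epsilon_l\le n_l/2\le\tau/2$. A geometric sum gives $\sum_{l<L}B/(\tau\epsilon_l)\le1$. The probabilities in (4) therefore sum to at most $3/8$, and the algorithm is well defined.

**Counting inaccurate rounds.** Fix $l<L$ and drop it from the notation. For $f'\in\mathcal F$, let
$$X_t(f')=\mathbf 1\big\{\operatorname{osc}_{A_t}\big(f'(x_{t,\cdot})-u_t\big)>\epsilon\big\},\qquad \alpha=\frac1{3200J^2n}.$$
Let $\xi_t(f')$ be the variable of Lemma A.5 for the links of this level.

Lemma A.2(b) and Cauchy–Schwarz give $\sum_P(\nabla_Pg)^2\ge\operatorname{osc}_{A_t}(g)^2/(4J)$ for every $g$. Also $\eta\epsilon^2=\epsilon/(8JB)\ge1/(4Jn)$. Given the past and the features and function draws of round $t$, Lemma A.5 yields
$$\mathbb E\,\xi_t(f')^2=1,\qquad \mathbb E\,\xi_t(f')\le1-\alpha X_t(f').$$

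Fix a block $q$ and condition on the past at its start. Put
$$Y=Y_q(f')=\prod_{t\in q}\xi_t(f'),\qquad S=\alpha\sum_{t\in q}X_t(f')\in[0,1].$$
Iterating the two relations above gives $\mathbb EY^2=1$ and $\mathbb E[Ye^S]\le1$. With $\delta=1-\mathbb EY$, it follows that
$$\mathbb E(1-Y)^2=2\delta,\qquad \mathbb E[YS]\le\delta.$$
Since $1\le2Y+(1-Y)^2$, we have $S\le2YS+(1-Y)^2$. Therefore
$$\mathbb ES\le4(1-\mathbb EY).\tag{5}$$

Let $Z_q=\sum_{f'}\pi_q(f')Y_q(f')$. Over the blocks of one parity, the product of the $Z_q$ telescopes:
$$\prod_qZ_q=\frac1{|\mathcal F|}\sum_{f'\in\mathcal F}\prod_qY_q(f')\ge e^{-h}.$$
The inequality holds because $Y_q(f)=1$. Summing over both parities gives $\sum_q(1-Z_q)\le-\sum_q\log Z_q\le2h$.

Given the past and the features, $f_{t,l}$ has distribution $\pi_q$ and is independent of $A_{t,l}$, which depends only on the draws at earlier levels. Averaging (5) over $\pi_q$ and summing over blocks gives
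$$\mathbb E\sum_{t=1}^TX_{t,l}\le\frac{8h}\alpha\le CJ^2n_lh,\qquad\text{where }X_{t,l}=X_t(f_{t,l}).\tag{6}$$

**Regret.** Apply Lemma A.3 up to the first inaccurate level. Since the active sets are nested, every arm of $A_{t,l}$ has gap at most $4\epsilon_l+4\sum_{l'<L}\epsilon_{l'}X_{t,l'}$. By (4), the conditional expected regret in round $t$ is at most
$$8\sum_{l<L}\epsilon_lX_{t,l}+8\epsilon_L+\sum_{l<L}\Big(8\epsilon_l\cdot\frac B{4\tau\epsilon_l}+4\cdot\frac B{8\tau}\Big).$$
Here $\epsilon_L\le3B/n_L<3B/\tau$. Summing over $t$ and using (6),
$$\mathbb ER_T\le CLJ^2hB+C(L+1)\frac{BT}\tau\le C\iota^3\Big(h+\frac T\tau\Big)\Phi(\tau).$$

A network from Section 2.2 has $5m$ weights in $[-Z,Z]$, where $Z=2(KT)^2$. Its output is $2Z$-Lipschitz in each weight. A grid of mesh $1/(10mZT^2)$ gives a $T^{-2}$-cover with $h=O(m\iota)$. For $\tau=\lfloor T/m\rfloor$ we have $T/\tau\le2m$, which completes the proof. ∎

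## Appendix D. Proof of Theorem 4.4

**Part (i).** Within a phase of Algorithm 3, the duels, the delays, the stopping time and the chosen paths are independent of that phase's outcomes. Condition on them. By Lemma A.4, each $\hat u(v)$ has variance proxy at most $C/\gamma$ and bias at most $CKe^{-c\gamma}$. For large $C_1$, all errors are at most $\epsilon/2$, except with probability $T^{-2}$.

A completed phase lasts at least $\epsilon^{-2}$ rounds, so there are $O(\iota)$ phases. Until a failure occurs, Lemma A.3 shows that each round has conditional expected regret at most $8\epsilon+2\epsilon$.

It remains to bound the length of a phase. Put $B=\Psi_2(T)$ and $n=\lceil2K^{2/3}B/\epsilon\rceil$. From the first phase with $n>T$ onward, the total cost is at most $10\epsilon T\le30K^{2/3}B$.

Suppose $n\le T$. Lemma A.1 with $\tau=n$ joins $o$ to each other $v\in A$ by a link $P$ of one of two kinds.

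- The link is direct and $\lambda(P)^2\le\epsilon^2n/K$. Its edge is played with probability at least $1/(2K)$ per round.
- The link is routed and $\lambda(P)^2\le\epsilon^3n/K^2$. Each of its edges is played with probability at least $\epsilon/K^2$ per round.

In both cases, each $e\in P$ is played with probability at least $\lambda(P)^2/(2\epsilon^2n)$. Among $n'=\lceil4\gamma\epsilon^2n\rceil$ independent rounds, the number of timely duels on $e$ has mean at least
$$2\gamma\lambda(P)^2/\lambda_e^2\ge2\gamma\lambda(P)/\lambda_e.$$
Except with probability $K^2e^{-\gamma/4}\le T^{-2}$, all these counts are at least $\gamma\lambda(P)/\lambda_e$. Once those answers arrive, $\sum_{e\in P}1/N_e\le1/\gamma$ for every link.

The phase therefore ends within $n'+n=O(\iota n)$ rounds, at an expected cost of $O(\iota K^{2/3}B)$. Summing over phases proves (i).

**Part (ii).** Split the arms into two groups of $K/2$. Pairs within a group always answer in the next round. Pairs across the groups never answer, except for one *bridge*. The bridge answers in the next round with probability $1/K$, and otherwise never.

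If $I$ contains two arms from one group, then $\psi(I,n,n)\le\sqrt{KT}=K^2/\sqrt8$. Otherwise $|I|=2$ and $\sigma_I\le2+\sqrt K\le2\sqrt K$, so $\psi(I,n,n)\le(8K)^{1/3}T^{2/3}$. Hence $\Psi_K(T)\le K^{7/3}/2$ for every position of the bridge.

Give the two groups the features $e_1$ and $-e_1$. Draw $\theta$ uniformly from $\{e_1,-e_1\}$, and independently draw the bridge uniformly from the $K^2/4$ cross pairs.

First run the learner with no bridge at all. Every answer is then a fair coin, so this run is independent of $\theta$ and of the bridge. Its regret, averaged over $\theta$, is $2T$.

Couple the real run to this one, using an independent coin of bias $1/K$ in each round to decide whether the bridge would answer. The two runs agree unless the bridgeless run plays the bridge in a round whose coin succeeds. Given that run and $\theta$, this has probability at most
$$T\cdot\frac4{K^2}\cdot\frac1K=\frac12.$$
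The average regret of the real run is therefore at least $T$. So some choice of $\theta$ and of the bridge gives
$$\mathbb ER_T\ge K^3/8\ge\tfrac14K^{2/3}\,\Psi_K(T).\qquad∎$$
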